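\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\langle d\rangle}
\allowdisplaybreaks

\begin{document}

\title{Optimal Rates for Nonparametric Spectral Change Point Estimation\\ under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan and Chen (2019) segment a piecewise stationary linear process by maximizing a Kullback-Leibler divergence of normalized smoothed periodograms. They obtain a location error $o_p(N)$ when the innovations have at least 56 moments. We show that this criterion attains the optimal rates with two moments. For fixed changes the error is $O_p(1)$, and we identify its limit law. For changes of size $\delta\to0$, a data-driven search grid gives the minimax error $O_p(\delta^{-2})$ and a Brownian limit law that does not depend on the innovation distribution. No mixing, causality or invertibility is assumed. The moment order cannot be lowered for this estimator, and for small changes a search over every time point can be inconsistent. Under a further moment condition we also find the exact smallest penalty for which the Bayesian information criterion is consistent.
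\end{abstract}

\section{Introduction}

A long time series is often described better by several stationary pieces than by a single one. Suppose that $X_1,\ldots,X_N$ is stationary between unknown times $0=\tau_0^0<\tau_1^0<\cdots<\tau^0_{K+1}=N$, and that the shape of the spectrum changes at each of the $K$ interior times. We ask how accurately these times can be estimated without a parametric model, and how many moments this takes.

Much of the literature fits a model to each piece. Lavielle and Lude\~na (2000) used a penalized Whittle contrast, and also treated a version based on the spectral measure. Davis, Lee and Rodriguez-Yam (2006) fitted autoregressions, and Ng \textsl{et al}.\ (2026) time-varying ones. For parametrized causal models, Bardet, Kengne and Wintenberger (2010) obtained consistency with two moments and the classical rates with four. Among nonparametric methods, Preuss, Puchstein and Dette (2015) compared local spectral distributions. Casini and Perron (2021) allowed locally stationary pieces, under conditions on cumulants of all orders. McGonigle and Cho (2025) used joint characteristic functions under exponentially decaying dependence. For dependent data, the error bounds in the last two papers diverge even when the changes are fixed.

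The closest result on rates known to us is that of Mosaferi, Safikhani and Bai (2025). For a single change of size $\delta$, they obtained the rate $\delta^{-2}$ and a Brownian limit from autoregressive approximations. They assumed sub-Weibull errors, so that all moments exist, and geometric $\beta$-mixing.

Our starting point is the Kullback-Leibler (K-L) criterion of Guan and Chen (2019). Their main theorem states that $\hat\tau_k-\tau_k^0=o_p(N)$. It requires $8q$ moments, and their bandwidth condition forces $q\ge7$. It also requires a minimal segment length in the search, and Lipschitz, linearly independent spectra, so that no regime may recur. Theorem 1 below replaces $o_p(N)$ by $O_p(1)$ and 56 moments by two, and drops these other requirements. Theorem 2 gives the optimal rate and a limit law for several vanishing changes, again with two moments. We know of no earlier nonparametric result of this kind in which the periodogram may have infinite variance. Theorem 3 determines the critical BIC penalty, and Theorem 4 shows what cannot be improved. Like Guan and Chen, and unlike some of the other papers above, we consider only linear processes with a fixed number of segments of length proportional to $N$.

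Two moments suffice because normalization cancels the squared innovations. This is the classical reason why sample autocorrelations need fewer moments than autocovariances (Anderson and Walker 1964; Davis and Resnick 1986; Phillips and Solo 1992). Here the cancellation fails at the ends of every candidate segment. Our main tasks are to control these boundary terms and to separate the estimated spectra from the data near a change. The passage from a local expansion to a limit law follows the usual argument, as in Bai (1997), and the notion of a minimal penalty is that of Birg\'e and Massart (2007).

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 chooses the search grid and the penalty from the data. Section 5 concludes. Proofs are in the Appendix.

\section{Model and Methodology}

For a real even function $g$ on $[-\pi,\pi]$, write $\int g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$, $\|g\|^2=\int g^2$ and $g[h]=\int g\cos(h\lambda)$. Time intervals are sets of integers. Let $I_k^0=(\tau^0_{k-1},\tau_k^0]$, and put $k(t)=k$ for $t\in I_k^0$. The model is
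\[
X_t=\sum_{j\in\mathbb Z}a_j(k(t))\,\xi_{t-j},\qquad 1\le t\le N,
\]
with i.i.d.\ innovations $\xi_t$. Segment $k$ has spectrum $f_k(\lambda)=|\sum_ja_j(k)e^{-\mathrm ij\lambda}|^2$, variance $v_k=\int f_k$ and normalized spectrum $p_k=f_k/v_k$.

Take a lag window $w$ and an integer bandwidth $m$, and set $w_h=w(h/m)$. The smoothed version $\bar g$ of $g$ is defined by $\bar g[h]=w_hg[h]$. For an interval $I$, let
\[
S_I(\lambda)=\sum_{s,t\in I}w_{t-s}X_sX_t\cos((t-s)\lambda),\qquad \hat p_I=S_I\Big/\int S_I .
\]
Thus $S_I/|I|$ is the smoothed periodogram. For $g\ge0$ and a density $p$, put
\[
D(g\|p)=\int g\log\frac{g}{p\int g},\qquad D(0\|p)=0.
\]
A partition $0=\tau_0<\tau_1<\cdots<\tau_{L+1}=N$ with segments $I_k=(\tau_{k-1},\tau_k]$ receives the score
\[
R(\tau)=\sum_{k=1}^{L+1}D(S_{I_k}\|b).
\]
The baseline $b$ is either \emph{flat}, $b=1$, or \emph{pooled}, $b=\hat p_{(0,N]}$. Up to a constant factor this is the objective function of Guan and Chen (2019). We take its integrals exactly rather than on a frequency grid.

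A partition is \emph{admissible} if all its segments have length at least $c_{\mathrm{ml}}N$ and $\tau_1,\ldots,\tau_L$ are multiples of an integer $\ell$. Guan and Chen call $\ell$ the searching unit and use it to save computation. When $K$ is known, $\hat\tau$ is any admissible maximizer of $R$ with $L=K$. Otherwise we fix $K_{\max}>K$ and a penalty $C_N\ge0$, and let $\hat K$ minimize
\[
BIC_L=-\max_{\tau_1,\ldots,\tau_L}R(\tau)+LC_N,\qquad 0\le L\le K_{\max}.
\]
The maximum is over admissible partitions, and is $-\infty$ if there are none.

\section{Asymptotic Theory}

The coefficients may depend on $N$. We assume the following.
\begin{itemize}
\item[A1:] The law of $\xi_t$ is fixed, with $E\xi_t=0$ and $E\xi_t^2=1$.
\item[A2:] $|a_j(k)|\le\alpha_j$ and $f_k\ge c_f>0$, where $\sum_j\alpha_j<\infty$ and neither $\alpha_j$ nor $c_f$ depends on $N$.
\item[A3:] $K\ge1$ is fixed, $\tau_k^0/N\to\kappa_k^0$, and $0\le c_{\mathrm{ml}}<c_{\min}=\min_{1\le k\le K+1}(\kappa_k^0-\kappa^0_{k-1})$.
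\item[A4:] $w$ is even, Lipschitz, positive definite and zero outside $(-1,1)$, with $w(0)=1$. Also $m\to\infty$ and $m^2/N\to0$.
\end{itemize}
The Bartlett window $w(x)=(1-|x|)_+$ used by Guan and Chen satisfies A4. We consider two settings.
\begin{itemize}
\item[F:] (Fixed changes.) The coefficients do not depend on $N$, and $p_k\ne p_{k+1}$ for $k\le K$. Either baseline is used, and $\ell=1$. We put $\delta=1$.
\item[S:] (Small changes.) $\|\bar p_{k+1}-\bar p_k\|\asymp\delta\to0$ for $k\le K$, $\sum_j|j|\alpha_j<\infty$, and $m\log^2N=o(N\delta^2)$. The baseline is pooled, $c_{\mathrm{ml}}>0$, $\liminf\ell\delta>0$ and $\ell=o(N)$.
\end{itemize}
In S the variances $v_k$ may still differ by fixed amounts.

To describe the limit in F, let $b^\infty=1$ for the flat baseline. For the pooled one, let $b^\infty$ be the density proportional to $\sum_k(\kappa_k^0-\kappa^0_{k-1})f_k$. Put $g_k^\infty=\log(p_k/b^\infty)$. For a given $k$, let $Y_t=\sum_ja_j(k)\xi_{t-j}$ for $t\le0$ and $Y_t=\sum_ja_j(k+1)\xi_{t-j}$ for $t>0$. Define $W_k$ on $\mathbb Z$ by $W_k(0)=0$ and
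\begin{equation}\label{walk}
W_k(t)-W_k(t-1)=(g_k^\infty[0]-g_{k+1}^\infty[0])Y_t^2+2Y_t\sum_{h\ge1}\big(g_k^\infty[h]Y_{t-h}-g^\infty_{k+1}[h]Y_{t+h}\big).
\end{equation}
The series converges in mean square. We build $W_1,\ldots,W_K$ from independent copies of the innovations.

\begin{theorem}
Under A1--A4 and F,
\[
\max_{k\le K}|\hat\tau_k-\tau_k^0|=O_p(1).
\]
Moreover, $W_k(t)\to-\infty$ almost surely as $|t|\to\infty$. If each $W_k$ has an almost surely unique maximizer, then $(\hat\tau_k-\tau_k^0)_{k\le K}$ converges in distribution to $(\arg\max W_k)_{k\le K}$.
\end{theorem}

\begin{theorem}
Under A1--A4 and S,
\[
\max_{k\le K}|\hat\tau_k-\tau_k^0|=O_p(\delta^{-2}+\ell).
\]
Suppose in addition that $\ell\delta^2\to0$, that every $a_j(k)$ converges, and that $(p_{k+1}-p_k)/\delta\to\psi_k$ in $L^2$. Let $p$ be the common limit of the $p_k$, and let $J_k=\int\psi_k^2/p$. Then, jointly in $k$,
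\[
\frac{J_k^2}{2\|\psi_k\|^2}\,\delta^2(\hat\tau_k-\tau_k^0)\ \overset{d}{\to}\ \arg\max_{s\in\mathbb R}\,V_k(s)\{\mathbb B_k(s)-|s|/2\}.
\]
Here the $\mathbb B_k$ are independent two-sided standard Brownian motions, $V_k(s)=\lim v_k$ for $s<0$, and $V_k(s)=\lim v_{k+1}$ for $s\ge0$.
\end{theorem}

The limit is therefore the same as for Gaussian innovations, even if no moment above the second exists.

For the number of change points, Guan and Chen require a penalty of larger order than $m\sqrt N$. The critical order turns out to be $m$. Put
\[
\nu=\int_{-1}^1w(x)^2\,dx,\qquad c^*=\frac\nu2\max_kv_k .
\]

\begin{theorem}
Assume A1--A4 and $C_N=o(N\delta^2)$.
\begin{itemize}
\item[(i)] Under F or S there is a sequence $\epsilon_N\to0$, depending on the model, such that $P(\hat K=K)\to1$ whenever $C_N\ge\epsilon_NN\delta^2$.
\item[(ii)] Assume F and $0<2c_{\mathrm{ml}}<c_{\min}$. Suppose that $E|\xi_t|^r<\infty$ for some $r$ with $N=O(m^{r/2})$. If $\liminf C_N/m>c^*$, then $P(\hat K=K)\to1$. If $\limsup C_N/m<c^*$, then $P(\hat K>K)\to1$.
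\end{itemize}
\end{theorem}

For the Bartlett window $c^*=\max_kv_k/3$. When $m\ge N^{1/4}$, part (ii) applies with $r=8$.

The last theorem shows that the moment order in Theorem 1 is sharp, that the condition on $\ell$ in Theorem 2 cannot be omitted, and that the rate $\delta^{-2}$ is optimal.

\begin{theorem}
Let $K=1$. In (i) and (ii), assume A4, $\tau_1^0=[N/2]$, $c_{\mathrm{ml}}=1/8$ and $\ell=1$. Let $X_t=\xi_t+\xi_{t-1}-\xi_{t-2}$ before the change, where $\xi_t$ is symmetric with $P(|\xi_t|>x)=(x_0/x)^\theta$ for $x\ge x_0$.
\begin{itemize}
\item[(i)] Let $1<\theta<2$, let $X_t=\xi_t$ after the change, and use the flat baseline. Then
\[
\liminf_N P(\hat\tau_1\le N/3)>0.
\]
\item[(ii)] Let $2<\theta<4$, $E\xi_t^2=1$, $m=[\log N]$ and $\delta=N^{-\gamma}$ with $1-2/\theta<\gamma<1/2$. Let $X_t=\xi_t+(1+\delta)\xi_{t-1}-\xi_{t-2}$ after the change, and use the pooled baseline. All of A1--A4 and S hold except $\liminf\ell\delta>0$, and
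\[
\lim_{\eta\downarrow0}\limsup_NP(|\hat\tau_1-\tau_1^0|\le\eta N)=0.
\]
\item[(iii)] Let $\xi_t$ be standard normal and $0<\delta\le1/2$. Let $X_t$ be the stationary solution of $X_t=\delta X_{t-1}+\xi_t$ before the change, and $X_t=\xi_t$ after it. Given two positions of the change that are $\lceil\delta^{-2}\rceil$ apart, every estimator errs by at least $\delta^{-2}/2$ with probability at least $1/(4e)$ under one of them.
\end{itemize}
\end{theorem}

In (i) and (ii), the criterion gains by cutting through the response to one very large innovation. A grid of spacing $1/\delta$ offers few such cuts, yet it is much finer than the attainable accuracy $\delta^{-2}$.

\section{Algorithm}

Cumulative sums of the products $X_tX_{t-h}$, $h<m$, take $O(Nm)$ operations and determine every $S_I$. Dynamic programming then maximizes $R$ using $O((N/\ell)^2)$ segment scores. Since $\delta$ is unknown, we use two passes.
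\begin{enumerate}
\item Maximize $R$ with $\ell=\lceil\sqrt N\rceil$. From the resulting segments, compute $\hat\delta=\min_k\|\hat p_{I_{k+1}}-\hat p_{I_k}\|$.
\item Maximize $R$ again, with $\ell$ the smallest of $1,2,4,\ldots$ that is at least $1/\hat\delta$. Call the result $\tilde\tau$.
\end{enumerate}

\begin{corollary}
Assume A1--A4 and S, apart from the conditions on $\ell$. Then $\max_k|\tilde\tau_k-\tau_k^0|=O_p(\delta^{-2})$. If the coefficients and $(p_{k+1}-p_k)/\delta$ converge as in Theorem 2, then $\tilde\tau$ has the limit law stated there.
\end{corollary}

The penalty in Theorem 3(ii) can also be taken from the data. Let $\hat v$ be the largest average of $X_t^2$ over intervals of length at least $c_{\mathrm{ml}}N$. Lemma 3 gives $\hat v\to\max_kv_k$ in probability. Since $\hat K$ is nonincreasing in the penalty, $C_N=(1+\epsilon)\nu\hat vm/2$ is consistent for every fixed $\epsilon>0$.

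\section{Conclusion}

The K-L criterion locates changes in spectral shape at the optimal rate as soon as the innovations have a variance. For small changes and heavy tails, the searching unit can decide whether it is consistent at all. Our results are asymptotic, and we report no numerical study. We do not treat a growing number of changes or changes of different orders of size, and we do not claim that the condition $m\log^2N=o(N\delta^2)$ is the weakest possible.

\appendix
\section{Proofs}

Assumptions A1--A4 and one of F and S are in force, except in the proof of Theorem 4. The positive constants $c,C$ may change from line to line, and $|Z|_r=(E|Z|^r)^{1/r}$. All $O_p$ and $o_p$ terms are uniform over the intervals or partitions under consideration. For martingale differences $Z_t$ and $r\ge2$, the inequalities of Doob, Burkholder and Minkowski give
\begin{equation}\label{mart}
\Big|\max_n\big|\textstyle\sum_{t\le n}Z_t\big|\Big|_r\le C_r\big(\sum_t|Z_t|_r^2\big)^{1/2}.
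\end{equation}
For positive densities $p,q$ we have
\begin{equation}\label{chain}
D(g\|q)=D(g\|p)+\int g\log(p/q),\qquad D(p\|q)=\int\varphi(p,q),
\end{equation}
where $\varphi(x,y)=x\log(x/y)-x+y$. On compact subsets of $(0,\infty)^2$,
\begin{equation}\label{quad}
\varphi(x,y)\asymp(x-y)^2,\qquad|\nabla\varphi(x,y)|\le C|x-y|.
\end{equation}

Put $\mu_I=\sum_{t\in I}\bar f_{k(t)}$ and $\bar p_I=\mu_I/\int\mu_I$. Let $b^0$ be $1$ or $\bar p_{(0,N]}$ according to the baseline, and let $g_k=\log(\bar p_k/b^0)$. By A4, smoothing is convolution with a probability kernel. Hence $S_I\ge0$ and $c\le\bar p_I\le C$. In both settings, $\|\bar p_I-\bar p_k\|\le C\delta$ and $\|g_k\|\le C\delta$ for all $I$ and $k$.

Expand $S_I$ in the innovations. The products of distinct innovations form $O_I=\sum_{i,j}O_I^{ij}$, where for $h\ge0$
\[
O_I^{ij}[h]=w_h1(h+j\ne i)\sum_{t:\ t,\,t-h\in I}a_i(k(t))\,a_j(k(t-h))\,\xi_{t-i}\xi_{t-h-j}.
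\]
The squares form $\sum_u\xi_u^2A_{I,u}$, where
\[
A_{I,u}=\sum_{i,j:\ u+i,\,u+j\in I}w_{i-j}\,a_i(k(u+i))\,a_j(k(u+j))\cos((i-j)\lambda),\qquad\|A_{I,u}\|_\infty\le C.
\]
We write
\[
S_I=M_I+B_I+O_I,\qquad M_I=\sum_{u\in I}\xi_u^2\bar f_{k(u)},\qquad B_I=\sum_u\xi_u^2A_{I,u}-M_I.
\]

An interval is \emph{allowed} if each of its endpoints is a multiple of $\ell$ or one of $\tau_0^0,\ldots,\tau^0_{K+1}$. Fix any sequence $\eta_N\to0$ with $\eta_NN/(\ell+\delta^{-2})\to\infty$. Let $\mathcal D$ be the set of $d\in\mathbb Z^K$ such that $\tau=\tau^0+d$ is admissible and $|d|=\sum_k|d_k|\le\eta_NN$. For such $d$, put
\[
\dd=1+\delta^2|d|,\qquad\Delta_kS=S_{I_k}-S_{I_k^0},
\]
and define $\Delta_kM,\Delta_kB,\Delta_kO$ in the same way. Let $\Xi(d)$ be the sum of $\xi_t^2$ over those $t$ that $\tau$ and $\tau^0$ assign to different segments. The strong law gives $\Xi(d)=O_p(|d|)$.

We will divide $\mathcal D$ into $O(\log N)$ shells. With $n_s=2^s\lceil\delta^{-2}\rceil$, shell $0$ is $|d|\le n_0$ and shell $s\ge1$ is $n_{s-1}<|d|\le n_s$. On shell $s$ we have $\dd\ge\delta^2n_s/2$.

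\begin{lemma}
Let $r\ge2$ and $E|\xi_t|^r<\infty$. Fix an interval $I$, possibly empty, and let $I'$ range over the intervals whose endpoints are within $n$ of those of $I$.
\begin{itemize}
\item[(a)] For each $h$, $\big|\max_{I'}|O_{I'}[h]-O_I[h]|\big|_r\le C\sqrt n$. Also $\big|\max_{I'}\|O_{I'}-O_I\|\big|_r\le C\sqrt{mn}$.
\item[(b)] If $|I|\ge2n+m$ and $g$ is nonrandom, then $\big|\max_{I'}|\int(O_{I'}-O_I)g|\big|_2\le C\sqrt n\,\|\bar g\|\le C\sqrt n\,\|g\|$.
\item[(c)] Let a superscript $U$ mean that $\xi_u$ is replaced by $0$ for $u\in U$. Then $E\|O_I-O_I^U\|^2\le Cm|U|$.
\end{itemize}
Parts (a) and (b) hold for $O^{ij}$ with $C\alpha_i\alpha_j$ in place of $C$.
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat one pair $(i,j)$. For fixed $h$, the summands of $O^{ij}_I[h]$ are martingale differences in $t$. Their $L^r$ norms are at most $\alpha_i\alpha_j|\xi_0|_r^2$, because the two innovations are independent. Passing from $I$ to $I'$ adds or removes boundedly many subintervals of two fixed intervals of length $2n$. So \eqref{mart} gives the first claim in (a). Parseval's identity and Minkowski's inequality in $L^{r/2}$ give the second. In (c), at most $2|U|$ orthogonal summands change for each $h$.

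For (b), moving the right endpoint adds or removes
\begin{equation}\label{bil}
\sum_t\xi_{t-i}\sum_{0\le h<m,\ h+j\ne i}c_{t,h}\,\xi_{t-h-j},\qquad|c_{t,h}|\le2\alpha_i\alpha_j|w_hg[h]|,
\end{equation}
where $t$ runs between the old and new endpoints. The terms with $h+j>i$ give martingale differences in $t$. Those with $h+j<i$ give martingale differences in reversed time. Apply \eqref{mart} to the outer and then the inner sums. This bounds the $L^r$ norm of the maximum by $C(\sum_{t,h}c_{t,h}^2)^{1/2}\le C\alpha_i\alpha_j\sqrt n\|\bar g\|$. For the left endpoint, index the sum by $t-h$ instead.
\end{proof}

\begin{lemma}
Over allowed intervals, $\|B_I\|_\infty=o_p(N\delta)$. For every $\epsilon>0$, the quantity
\[
\sup_{d\in\mathcal D}\big(\delta\|\Delta_kB\|-\epsilon\delta^2|d|\big)_+
\]
is $O_p(1)$ under F and $o_p(1)$ under S. In particular, $\delta\|\Delta_kB\|=O_p(\dd)$.
\end{lemma}

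\begin{proof}
Let $z$ run over the endpoints of $I$ and the true change points, and put $\beta_x=\sum_{|j|\ge|x|}\alpha_j$. If $|i|,|j|<|u-z|$ for every $z$, then $u$, $u+i$ and $u+j$ lie on the same side of every $z$. The $(i,j)$ terms of $A_{I,u}$ and $1(u\in I)\bar f_{k(u)}$ then agree. Therefore
\begin{equation}\label{edge}
\|A_{I,u}-1(u\in I)\bar f_{k(u)}\|_\infty\le C\sum_z\beta_{u-z}.
\end{equation}

Under S, $\beta$ is summable. So $e_z=\sum_u\beta_{u-z}\xi_u^2$ is stationary and integrable, and $\|B_I\|_\infty\le C\sum_ze_z$. The maximum of $n$ identically distributed integrable variables has mean $o(n)$. This gives $\max_I\|B_I\|_\infty=o_p(N/\ell)=o_p(N\delta)$. Next, $\|\Delta_kB\|\le C\sum_{j=0}^{K+1}(e_{\tau_j}+e_{\tau_j^0})$ and $\delta e_{\tau_j^0}=o_p(1)$. For all $x,\epsilon>0$,
\[
\sum_{z\in\ell\mathbb Z}P\big(\delta e_z>x+\epsilon\delta^2|z-\tau_j^0|\big)\le2\sum_{s\ge0}P(e_0>x/\delta+\epsilon s\ell\delta)\to0
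\]
by dominated convergence, since $\ell\delta\ge c$. This proves the second claim under S.

Under F, split $B_I=B_I'+B_I''$, where $B_I'$ collects the pairs with $|i|,|j|\le Q$. The argument for \eqref{edge} gives $\|B'_I\|_\infty\le C\sum_z\sum_{|u-z|\le Q}\xi_u^2$. For any two intervals, possibly empty,
\[
\|B''_I-B''_{I'}\|_\infty\le\sum_{t\in I\triangle I'}\rho_t,\qquad\rho_t=\sum_{\max(|i|,|j|)>Q}\alpha_i\alpha_j(\xi_{t-i}^2+\xi_{t-j}^2+\xi_t^2).
\]
The sequence $\rho_t$ is stationary, and $E\rho_0\to0$ as $Q\to\infty$. The first claim follows on letting $N\to\infty$ and then $Q\to\infty$.

The maximal ergodic inequality states that $P(\sup_nn^{-1}\sum_{t=1}^n\rho_t>x)\le E\rho_0/x$, and it also applies in reversed time. So for large $Q$, with probability as close to one as we wish, $\|\Delta_kB''\|\le\epsilon|d|/2$ for all $d$. For that $Q$,
\[
\|\Delta_kB'\|\le C_Q\max_j\max_{|u-\tau_j^0|\le|d|+Q}\xi_u^2\le O_p(1)+\epsilon|d|/2,
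\]
because $\xi_u^2/|u|\to0$ almost surely as $|u|\to\infty$.
\end{proof}

\begin{lemma}
Over allowed intervals, $\|S_I-\mu_I\|_\infty=o_p(N)$. For each $c>0$, over allowed intervals with $|I|\ge cN$,
\[
\|\hat p_I-\bar p_I\|_\infty=o_p(1),\qquad\|\hat p_I-\bar p_I\|=o_p(\delta).
\]
\end{lemma}

\begin{proof}
Lemma 1(a) gives $\|O_I\|_\infty=O_p(m\sqrt N)=o_p(N)$ and $\|O_I\|=O_p(\sqrt{mN})=o_p(N\delta)$. The strong law gives $\sum_{t\in I}(\xi_t^2-1)=o_p(N)$ over all intervals. Together with Lemma 2, these prove the two uniform bounds. Now put $\Pi g=g-\bar p_I\int g$. Since $\Pi\mu_I=0$,
\begin{equation}\label{cancel}
(\hat p_I-\bar p_I)\int S_I=\sum_{t\in I}(\xi_t^2-1)\Pi\bar f_{k(t)}+\Pi B_I+\Pi O_I.
\end{equation}
As $\|\Pi\bar f_k\|\le C\delta$, each term has norm $o_p(N\delta)$.
\end{proof}

\begin{lemma}
Over admissible partitions with at most $K_{\max}$ change points,
\[
R(\tau)=R^0-H(\tau)+o_p(N\delta^2),\qquad H(\tau)=\sum_I\sum_k|I\cap I_k^0|\,v_kD(\bar p_k\|\bar p_I)\ge0.
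\]
Here $I$ runs over the segments of $\tau$, and $R^0$ does not depend on $\tau$. If $0<\eta<c_{\min}$ and some true change point has no point of $\tau$ within $\eta N$, then $H(\tau)\ge c\eta N\delta^2$ for large $N$. The partition $\tau^*$ obtained by rounding the true change points to multiples of $\ell$ has $H(\tau^*)=o(N\delta^2)$.
\end{lemma}

\begin{proof}
We first show that $D(S_I\|b)=D(\mu_I\|b^0)+o_p(N\delta^2)$. Under F, divide by $N$ and use Lemma 3 and the uniform continuity of $x\log x$ on bounded subsets of $[0,\infty)$. This covers intervals of every length. Under S, the segments have length at least $c_{\mathrm{ml}}N$, and $\|\bar p_I-b^0\|\le C\delta$. Then \eqref{quad} and Lemma 3 give $D(\hat p_I\|b)=D(\bar p_I\|b^0)+o_p(\delta^2)$, where the leading term is $O(\delta^2)$. Multiply by $\int S_I=\int\mu_I+o_p(N)$.

By \eqref{chain}, $\sum_ID(\mu_I\|b^0)=R^0-H(\tau)$ with $R^0=\sum_k|I_k^0|v_kD(\bar p_k\|b^0)$. If $\tau_k^0$ is missed by $\eta N$, one segment $I$ contains at least $\eta N-1$ points of each adjacent regime. Hence
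\[
H(\tau)\ge c\eta N(\|\bar p_k-\bar p_I\|^2+\|\bar p_{k+1}-\bar p_I\|^2)\ge c\eta N\delta^2.
\]
The $k$th segment $I$ of $\tau^*$ has $|I\setminus I_k^0|\le2\ell$ and $\|\bar p_I-\bar p_k\|\le C\delta\ell/N$. So $H(\tau^*)\le C\ell\delta^2$.
\end{proof}

The next lemma shows that the errors in the estimated spectra do not affect the criterion locally.

\begin{lemma}
Let $J$ be $(0,N]$ or a true segment, and let $G=\log(\hat p_J/\bar p_J)$. For each $k$, we have $\int G\,\Delta_kS=o_p(\dd)$ on $\mathcal D$.
\end{lemma}

\begin{proof}
\emph{Part 1: the squares.} Lemma 3 gives $\|G\|=o_p(\delta)$, so $\int G\Delta_kB=o_p(\dd)$ by Lemma 2. For every $l$,
\[
\int\bar p_lG=\int(\bar p_l-\bar p_J)G-D(\bar p_J\|\hat p_J)=o_p(\delta^2).
\]
Hence $\int G\Delta_kM=o_p(\delta^2)\Xi(d)=o_p(\dd)$.

\emph{Part 2: a stable version of $G$.} Choose $c>0$ with $\bar p_J\ge2c$ and $\int\mu_J\ge2cN$. Choose $\epsilon_N\to0$ with $P(\|G\|\le\epsilon_N\delta)\to1$. Put
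\[
\Pi g=g-\bar p_J\int g,\qquad y=\max\Big(\int S_J,\,cN\Big),\qquad x=\Pi S_J/y.
\]
Let $\tilde G$ be the projection of $\log\{\max(\bar p_J+x,c)/\bar p_J\}$ on the $L^2$ ball $\{g:\|g\|\le\epsilon_N\delta\}$. It is a Lipschitz function of $x$ in $L^2$. By Lemma 3, the event $\Omega=\{\tilde G=G,\ \|x\|\le\delta\}$ has probability tending to one.

Let $n\ge\delta^{-2}$, and let $U$ be a nonrandom set with $|U|\le C(n+m)$. We have
\[
x-x^U=\frac{\Pi(S_J-S_J^U)+x(y^U-y)}{y^U},\qquad S_J-S_J^U=O_J-O_J^U+\sum_{u\in U}\xi_u^2A_{J,u},
\]
and $|y-y^U|\le\|S_J-S_J^U\|$. By \eqref{edge} and $\|\Pi\bar f_l\|\le C\delta$, it follows that on $\Omega$
\[
\|x-x^U\|\le\frac CN\big(\|O_J-O_J^U\|+Z\big),\qquad Z=\sum_{u\in U}\xi_u^2\Big(\delta+\sum_z\beta_{u-z}\Big).
\]
Here $EZ\le C\delta(n+m)$. Indeed, under F we have $\delta=1$ and $\beta$ is bounded, while under S the sequence $\beta$ is summable and $\delta n\ge1$. Also $\|\tilde G-\tilde G^U\|\le C\min(\delta,\|x-x^U\|)$, and $\min(\delta,Z/N)^2\le\delta Z/N$. Lemma 1(c) and $m\le N\delta^2$ now give
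\begin{equation}\label{stable}
E\,1_\Omega\|\tilde G-\tilde G^U\|^2\le C\delta^2(n+m)/N.
\end{equation}

\emph{Part 3: decoupling.} Fix $(i,j)$ and a shell size $n=n_s=o(N)$. The family $\{\Delta_kO^{ij}:|d|\le n\}$ involves only times $t$ and $t-h$ within $n+m$ of an endpoint of $I_k^0$. It therefore depends only on the innovations in a nonrandom set $U$ with $|U|\le C(n+m)$, and it is independent of $\tilde G^U$. Apply Lemma 1(b) conditionally on $\tilde G^U$. Bound the contribution of $\tilde G-\tilde G^U$ by the Cauchy-Schwarz inequality, Lemma 1(a) and \eqref{stable}. This gives
\[
E\,1_\Omega\max_{|d|\le n}\Big|\int G\Delta_kO^{ij}\Big|\le C\alpha_i\alpha_j\Big(\epsilon_N\delta\sqrt n+\delta\sqrt{mn(n+m)/N}\Big).
\]
Divide by $\delta^2n$, and sum over $i$, $j$ and the shells:
\[
E\,1_\Omega\sup_{d\in\mathcal D}\frac{|\int G\Delta_kO|}{\dd}\le C\Big(\epsilon_N+\frac m{\sqrt N}+\log N\sqrt{\frac m{N\delta^2}}\Big)\to0.\qedhere
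\]
\end{proof}

\begin{lemma}
Let $\Lambda(d)=\sum_{k=1}^{K+1}\int g_k\Delta_kS$. On $\mathcal D$, for some $c>0$,
\[
R(\tau^0+d)-R(\tau^0)=\Lambda(d)+o_p(\dd),\qquad|\Lambda(d)|=O_p(\dd),\qquad\Lambda(d)\le O_p(1)-c\delta^2|d|.
\]
\end{lemma}

\begin{proof}
Write $\hat p_k=\hat p_{I_k^0}$. By \eqref{chain},
\[
D(S_{I_k}\|b)-D(S_{I_k^0}\|b)=\int\Delta_kS\log(\hat p_k/b)+D(S_{I_k}\|\hat p_k).
\]
Lemma 5 lets us replace $\log(\hat p_k/b)$ by $g_k$. By \eqref{quad} and Lemma 3, with probability tending to one the last term is at most
\[
\frac CN\Big\|\Delta_kS-\hat p_k\int\Delta_kS\Big\|^2\le\frac CN\|\Delta_kO\|^2+\frac CN\big(\|\Delta_kB\|+\delta\,\Xi(d)\big)^2.
\]
The expression in the last parentheses is both $O_p(\dd/\delta)$ and $o_p(N\delta)$, by Lemma 2 and $|d|\le\eta_NN$. So the second term is $o_p(\dd)$. Lemma 1(a), summed over the shells, gives
\[
E\sup_{d\in\mathcal D}\frac{\|\Delta_kO\|^2}{N\dd}\le\frac{Cm\log N}{N\delta^2}\to0.
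\]
This proves the expansion.

Split $\Lambda=\Lambda^M+\Lambda^B+\Lambda^O$. The baseline cancels in $\Lambda^M$. A time $t\in I^0_l$ assigned to the adjacent segment $k$ contributes
\begin{equation}\label{drift}
-\xi_t^2\,v_lD(\bar p_l\|\bar p_k),\qquad\text{where } D(\bar p_l\|\bar p_k)\asymp\delta^2.
\end{equation}
By the strong law, $|\Lambda^M|=O_p(\dd)$ and $\Lambda^M\le O_p(1)-3c\delta^2|d|$ for some $c>0$. Lemma 2 gives $|\Lambda^B|\le O_p(1)+c\delta^2|d|$. Finally, Lemma 1(b) gives
\[
E\max_{|d|\le n_s}|\Lambda^O|\le C2^{s/2},\qquad E\sup_{|d|>n_s}\frac{|\Lambda^O|}{\delta^2|d|}\le C2^{-s/2}.
\]
Taking $s$ large shows that $|\Lambda^O|\le O_p(1)+c\delta^2|d|$.
\end{proof}

The last lemma is needed only for the critical penalty. For $m\le z\le N-m$, let
\[
\Gamma_z=2\sum_{s\le z<t}w_{t-s}X_sX_t\cos((t-s)\lambda).
\]
This is the part of $S_I$ that is lost when $I$ is cut at $z$ into two pieces of length at least $m$.

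\begin{lemma}
Under the assumptions of Theorem 3(ii), the following hold for each $k$.
\begin{itemize}
\item[(a)] $\max_z|\int\Gamma_z\log(\bar p_k/b)|=o_p(m)$.
\item[(b)] Over intervals with $|I|\ge c_{\mathrm{ml}}N$ and $n_I=|I\setminus I_k^0|\le\eta_NN$,
\[
D(S_I\|\bar p_k)=\nu v_km/2+o_p(m+n_I).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $N=O(m^{r/2})$ and $m^2=o(N)$, we have $r>4$. Consider the $(i,j)$ term of $M_I+B_I$, which vanishes unless $|i-j|<m$. By \eqref{mart}, its largest deviation from its mean has expectation $O(\alpha_i\alpha_j\sqrt N)$. Its mean differs from the $(i,j)$ term of $\mu_I$ by $O(\alpha_i\alpha_jm)$. Therefore
\begin{equation}\label{four}
\|M_I+B_I-\mu_I\|_\infty=O_p(\sqrt N).
\end{equation}
With Lemmas 1(a) and 3, this gives $\|\log(b/b^0)\|=O_p(\sqrt{m/N})$.

(a) We first claim that $E\max_{0\le z\le N}\sum_{t=z+1}^{z+m}\xi_t^2\le Cm$. The terms with $\xi_t^2>m$ have total mean $O(Nm^{1-r/2})=O(m)$. For $Z_t=\xi_t^21(\xi_t^2\le m)$, Rosenthal's inequality gives
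\[
E\Big|\sum_{t=1}^m(Z_t-EZ_t)\Big|^r\le C\{(mEZ_1^2)^{r/2}+mEZ_1^r\}\le Cm^{1+r/2}.
\]
The sum of these bounds over $O(N/m)$ disjoint blocks is $O(m^r)$. Each window meets at most two blocks, so the claim follows.

The squares in $\Gamma_z$ have sup norm at most $2\sum_{0<i-j<m}\alpha_i\alpha_j\sum_{t=z+1}^{z+i-j}\xi_{t-i}^2$. The maximum over $z$ of the inner sum has mean at most $Cm$. For fixed $(i,j)$ this mean is $o(N^{2/r})=o(m)$. By dominated convergence, the squares contribute $o_p(m)$ to (a).

Let $\Gamma_z^O$ be the rest of $\Gamma_z$. By \eqref{mart}, $\|\Gamma_z^O\|$ has $L^r$ norm $O(m)$. Hence $\max_z\|\Gamma^O_z\|=O_p(mN^{1/r})=O_p(m^{3/2})$, and
\[
\max_z\Big|\int\Gamma_z^O\log(b/b^0)\Big|=O_p(m^2/\sqrt N)=o_p(m).
\]
Each $(i,j)$ term of $\int\Gamma_z^Og_k$ has the form \eqref{bil}, with lag $h$ present for only $h$ values of $t$. So $|\int\Gamma_z^Og_k|_r\le C(\sum_{0<h<m}h\,g_k[h]^2)^{1/2}$. This is $o(\sqrt m)$ because $g_k$ converges in $L^2$. The maximum over $z$ is therefore $o_p(\sqrt mN^{1/r})=o_p(m)$.

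(b) Put $\Pi g=g-\bar p_k\int g$. Lemma 3 and a Taylor expansion of $\varphi$ give
\[
D(S_I\|\bar p_k)=\frac{1+o_p(1)}{2|I|}\int\frac{(\Pi S_I)^2}{f_k}.
\]
By \eqref{four}, $O_I[0]=O_p(\sqrt N)$ and $\|\Pi\mu_I\|\le Cn_I$, we have $\|\Pi S_I-O_I\|=O_p(\sqrt N+n_I)$. Since $\|O_I\|=O_p(\sqrt{mN})$, replacing $\Pi S_I$ by $O_I$ costs $o_p(m+n_I)$. It remains to prove that
\begin{equation}\label{lln}
\int O_I^2/f_k=\nu v_km|I|+o_p(mN).
\end{equation}

Choose $O(\epsilon^{-2})$ subintervals of $I_k^0$ such that every $I$ under consideration has endpoints within $\epsilon N$ of those of one of them. By Lemma 1(a), the largest resulting error in $O_I$ has $L^r$ norm at most $C\epsilon^{1/2-2/r}\sqrt{mN}$. As $r>4$, it suffices to prove \eqref{lln} for one nonrandom $I\subset I_k^0$. Restricting the filter to $|j|\le Q$ changes $O_I$ by at most $C\beta_Q\sqrt{mN}$ in root mean square. Let $O_I^Q$ and $f^Q$ correspond to the restricted filter.

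Put $c_0=0$, $c_h=\sum_{t\in I}\xi_t\xi_{t-|h|}$ for $h\ne0$, and $T=\sum_{h\in\mathbb Z}w_hc_h\cos(h\lambda)$. For $|i|,|j|\le Q$, the sum of products in $O_I^{ij}[h]$ differs from $c_{h-i+j}$ by $O(m)$ orthogonal terms. Also $w_h-w_{h-i+j}=O(1/m)$. Hence
\[
E\|O_I^Q-f^QT\|^2=O(m^2+N/m)=o(mN).
\]
For fixed $l$, consider $T^2[l]=\sum_hw_hw_{l-h}c_hc_{l-h}$. Its mean is $(\nu+o(1))m|I|$ if $l=0$, and $O(N)$ otherwise.

To bound its variance, regard a product $\xi_t\xi_{t-|h|}$ as an edge between two times. Then $\mathrm{Cov}(c_{h_1}c_{h_2},c_{h_3}c_{h_4})$ is a sum of bounded terms indexed by four edges. There are $O(N)$ connected configurations. A disconnected one contributes only if it consists of two double edges, each pairing one of the first two edges with one of the last two. So the covariance is always $O(N^2)$, and it is $O(N)$ unless $\{|h_1|,|h_2|\}$ meets $\{|h_3|,|h_4|\}$. It follows that
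\[
\mathrm{Var}(T^2[l])=O(m^2N+mN^2)=o(m^2N^2).
\]
Since $E\|T\|^2\le CmN$, uniform approximation by trigonometric polynomials gives $\int gT^2=\nu m|I|\int g+o_p(mN)$ for every continuous even $g$. Take $g=(f^Q)^2/f_k$ and let $Q\to\infty$ to obtain \eqref{lln}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
We prove the rate under F and S together. Let $\hat d=\hat\tau-\tau^0$. The partition $\tau^*$ is admissible for large $N$, so Lemma 4 gives $|\hat d|=o_p(N)$. Choose $\eta_N$ so that $P(\hat d\in\mathcal D)\to1$. By Lemma 6,
\[
0\le R(\hat\tau)-R(\tau^*)\le O_p(1+\delta^2\ell)-(c-o_p(1))\delta^2|\hat d|.
\]
Thus
\begin{equation}\label{rate}
|\hat d|=O_p(\delta^{-2}+\ell).
\end{equation}

Now assume F. For large $N$, $\Lambda(d)=\sum_{k\le K}\Lambda_k(d_k)$. Here $\Lambda_k$ is given by \eqref{walk}, with $X_{\tau_k^0+t}$ in place of $Y_t$ and $w_hg_l[h]$ in place of $g_l^\infty[h]$ for $l=k,k+1$. These coefficients converge in square-summable norm, since $g_l\to g_l^\infty$ uniformly, $|w_h|\le1$ and $w_h\to1$. By A2, $E(\sum_hx_hY_h)^2\le C\sum_hx_h^2$ for any constants $x_h$. So, for fixed $t$, $\Lambda_k(t)$ differs by $o(1)$ in $L^1$ from the copy of $W_k(t)$ built from $(\xi_{\tau_k^0+u})_u$. Each such copy is an $L^1$ limit of functions of finitely many innovations near $\tau_k^0$. The $\Lambda_k$ therefore converge jointly, in finite-dimensional distributions, to independent $W_k$.

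The last bound of Lemma 6 passes to the limit and gives $\sup_t\{W_k(t)+c|t|\}<\infty$ almost surely. By \eqref{rate} and Lemma 6, in any joint subsequential limit of $\hat d$ and $\Lambda$, the limit of $\hat d$ maximizes $\sum_kW_k(d_k)$. Uniqueness of the maximizers identifies this limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
The rate is \eqref{rate}. Under the additional assumptions, $\bar p_k$ and $b^0$ converge uniformly to $p$, and $(\bar p_{k+1}-\bar p_k)/\delta\to\psi_k\ne0$ in $L^2$. The difference $\bar p_k-b^0$ is a linear combination of successive differences, with convergent weights. Hence $g_k/\delta$ and $\bar g_k/\delta$ have a common $L^2$ limit $\chi_k$, and $\chi_k-\chi_{k+1}=-\psi_k/p$.

Let $s_k=\delta^2d_k$ range over a bounded set. By Lemmas 2 and 6, on the grid,
\[
R(\tau^0+d)-R(\tau^0)=\Lambda^M(d)+\Lambda^O(d)+o_p(1).
\]
The two processes on the right are defined for all integer $d$ in this range and do not depend on $\ell$. Each is a sum of one term per change point. Both $D(\bar p_k\|\bar p_{k+1})/\delta^2$ and $D(\bar p_{k+1}\|\bar p_k)/\delta^2$ tend to $J_k/2$. So, by \eqref{drift}, the $k$th term of $\Lambda^M$ converges uniformly in probability to $-V_k(s_k)J_k|s_k|/2$.

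In $\Lambda^O$, replace each filter by its limit restricted to $|j|\le Q$, and denote the resulting spectra by $f_k^Q$. Replace $\bar g_k$ by $\delta\chi_k^Q$, where $\chi_k^Q$ is the $Q$th Fourier sum of $\chi_k$. Apply the bound following \eqref{bil} to the differences of the coefficients. It shows that the maximal error tends to zero in mean as $N\to\infty$ and then $Q\to\infty$. After these replacements, the $k$th term for $d_k>0$ is
\[
2\delta\sum_{t=\tau_k^0+1}^{\tau_k^0+d_k}\ \sum_{h=1}^{3Q}\zeta[h]\,\xi_t\xi_{t-h},\qquad\zeta=f_{k+1}^Q(\chi_k^Q-\chi^Q_{k+1}),
\]
apart from boundedly many terms $O(\delta)\xi_u\xi_{u-h}$, $1\le h\le3Q$, at the two ends. These products have finite variance, so their maximum over $O(\delta^{-2})$ positions is $o_p(1/\delta)$. The end terms are thus negligible.

The summands in $t$ are stationary, finitely dependent, square integrable and uncorrelated. By Donsker's theorem for such sequences, the sum converges locally uniformly in law to a Brownian motion with variance $4\sum_{h\ge1}\zeta[h]^2$ per unit of $s_k$. As $Q\to\infty$, $\zeta\to-(\lim v_{k+1})\psi_k$ in $L^2$. Since $\int\psi_k=0$, the variance tends to $2(\lim v_{k+1})^2\|\psi_k\|^2$. The case $d_k<0$ is the same, with $v_k$. Apart from boundedly many terms, the $2K$ sums use disjoint innovations. Hence $\Lambda^M+\Lambda^O$ converges locally uniformly in law to
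\[
\sum_{k=1}^KV_k(s_k)\big\{\sqrt2\,\|\psi_k\|\,\mathbb B_k(s_k)-J_k|s_k|/2\big\}.
\]
This process is continuous and almost surely has a unique maximizer. The sequence $\delta^2\hat d$ is tight, and the mesh $\ell\delta^2$ tends to zero. So in every joint subsequential limit, the limit of $\delta^2\hat d$ is that maximizer. Rescaling $s_k$ by $2\|\psi_k\|^2/J_k^2$ gives the stated form.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary 1}]
The unit $\lceil\sqrt N\rceil$ satisfies S. By Lemmas 3 and 4, the first pass gives $\hat\delta=\min_k\|\bar p_{k+1}-\bar p_k\|+o_p(\delta)$. With probability tending to one, the second unit is therefore one of three nonrandom values of order $1/\delta$. Theorem 2 applies to each of them, which gives the rate. Under the convergence assumptions, its proof shows that the three rescaled estimators converge jointly to the same maximizer.
\end{proof}

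\begin{proof}[\textbf{Proof of Theorem 3}]
Let $\tau$ be the partition selected by BIC. Comparison with $\tau^*$ gives
\begin{equation}\label{bic}
R(\tau)-R(\tau^*)\ge(\hat K-K)C_N.
\end{equation}
By Lemma 4, $H(\tau)=o_p(N\delta^2)$. So $\tau$ has a point within $o_p(N)$ of each true change point, and $P(\hat K\ge K)\to1$. Lemma 4 also bounds the left side of \eqref{bic} above by an $o_p(N\delta^2)$ term that does not depend on the penalty. This proves (i).

For (ii), note that $\tau^*=\tau^0$. Let $\tau$ be any admissible partition with at most $K_{\max}$ points that contains some $\tau^0+d$, $d\in\mathcal D$. For each segment $I$ of either partition inside the $k$th segment of $\tau^0+d$, write
\[
D(S_I\|b)=D(S_I\|\bar p_k)+\int S_I\log(\bar p_k/b).
\]
An additional point $z$ in that segment adds one term of the first kind and removes $\Gamma_z$ from the terms of the second kind. If segment $k$ contains $L_k$ additional points, Lemma 7 gives
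\begin{equation}\label{gain}
R(\tau)-R(\tau^0+d)=\frac{\nu m}2\sum_kL_kv_k+o_p(m+|d|).
\end{equation}
For a suitable $\eta_N$, this applies to the selected partition with probability tending to one. The negative drift in Lemma 6 absorbs the term $o_p(|d|)$. So \eqref{bic} yields
\[
(\hat K-K)C_N\le(\hat K-K)c^*m+o_p(m).
\]
If $\liminf C_N/m>c^*$, this rules out $\hat K>K$.

Conversely, add to $\tau^0$ the midpoint of a segment with the largest variance. This partition is admissible for large $N$, because $2c_{\mathrm{ml}}<c_{\min}$. By \eqref{gain} its score is $R(\tau^0)+c^*m+o_p(m)$, whereas $R(\hat\tau)=R(\tau^0)+O_p(1)$. If $\limsup C_N/m<c^*$, then $P(BIC_{K+1}<BIC_K)\to1$, and so $P(\hat K>K)\to1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4}]
(i) Only $\xi_{-1},\ldots,\xi_N$ enter the data. Since $N^{-2/\theta}\sum_t\xi_t^2$ converges to a positive stable law, there is an $A$ with $P(\sum_t\xi_t^2\le AN^{2/\theta})\ge1/2$ for all $N$. Fix $0<\epsilon<1$. For $N/8<u\le N/4$, the events
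\[
\Omega_u=\Big\{\sum_{t\ne u}\xi_t^2\le AN^{2/\theta}<\epsilon\xi_u^2\Big\}
\]
are disjoint, and each has probability at least $c_\epsilon/N$.

Condition on all the $|\xi_t|$, so that the signs are independent and symmetric. The proof of Lemma 1(a) bounds the conditional mean of $\max_I\|O_I\|^2$ by $C\sum_{s\ne t}\xi_s^2\xi_t^2$. On $\Omega_u$ this is at most $C\epsilon\xi_u^4$. Hence, on $\Omega_u$ and with conditional probability at least $1/2$,
\[
\max_I\|S_I/\xi_u^2-A_{I,u}\|\le C\sqrt\epsilon.
\]
For every cut $\tau_1\ge u+2$, the two functions $A_{I,u}$ tend to $3-2\cos2\lambda$ and $0$. For the cut $\tau_1=u+1$, they tend to $2+2\cos\lambda$ and $1$. The corresponding scores are $3\phi(2/3)$ and $2\phi(1)$, where
\[
\phi(y)=\int(1+y\cos\lambda)\log(1+y\cos\lambda)=\sum_{j\ge1}\frac{y^{2j}\int\cos^{2j}\lambda}{2j(2j-1)}.
\]
The series shows that $3\phi(2/3)\le\frac43\phi(1)<2\phi(1)$. The map $g\mapsto D(g\|1)$ is positively homogeneous and continuous on the nonnegative functions in $L^2$. So for small $\epsilon$ and large $N$, the cut $u+1$ beats every later cut. Thus $\hat\tau_1\le N/4+1$ with probability bounded away from zero.

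(ii) Here $f_1=3-2\cos2\lambda$ and $f_2=f_1+2\delta+\delta^2$, so the change has size of order $\delta$. The filters are finite, so \eqref{edge} gives $\|B_I\|_\infty=o_p(N)$ over all intervals. The sup norm bounds of Lemma 3 therefore remain valid, as does $\|b-b^0\|=o_p(\delta)$. By \eqref{quad} and \eqref{cancel}, $\sqrt{NR(\tau)}$ lies between two positive constant multiples of
\[
\sum_I\Big\|B_I-\bar p_I\int B_I\Big\|,
\]
up to an error $O_p(N\delta)=o_p(N^{2/\theta})$.

For $|\tau_1-\tau_1^0|\le\eta N$, this sum is at most $C\max_{|u-\tau_1^0|\le\eta N+2}\xi_u^2+O_p(1)$. For $I=(0,u+1]$ with $N/8<u\le N/4$, we have $\bar p_I[1]=0$ and $B_I[1]=w_1(\xi_u^2-\xi_0^2)$. So for some admissible cut the sum is at least $c\max_{N/8<u\le N/4}\xi_u^2-O_p(1)$. After division by $N^{2/\theta}$, both maxima have Fr\'echet limits. The first has scale proportional to $\eta^{2/\theta}$, and the second does not depend on $\eta$. Letting $\eta\downarrow0$ proves the claim.

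(iii) This is the standard two-point argument. Let $P$ and $P'$ be the laws of the data with the later and the earlier change. Their conditional densities differ at $\lceil\delta^{-2}\rceil$ times, so
\[
\mathrm{KL}(P,P')=\frac{\lceil\delta^{-2}\rceil\delta^2}{2(1-\delta^2)}<1.
\]
By the Bretagnolle-Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov 2009, Chapter 2). Apply this to the test that chooses the position nearer to the estimate.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and Walker, A. M. (1964). On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. \emph{Ann. Math. Statist.} 35, 1296--1303.

Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Rev. Econ. Statist.} 79, 551--563.

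Bardet, J.-M., Kengne, W. and Wintenberger, O. (2010). Detecting multiple change-points in general causal time series using penalized quasi-likelihood. arXiv:1008.0054.

Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.

Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.

Davis, R. A. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.} 14, 533--558.

Guan, Z. and Chen, G. (2019). Nonparametric multiple change point detection for non-stationary time series. arXiv:1901.03036.

Lavielle, M. and Lude\~na, C. (2000). The multiple change-points problem for the spectral distribution. \emph{Bernoulli} 6, 845--869.

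McGonigle, E. T. and Cho, H. (2025). Nonparametric data segmentation in multivariate time series via joint characteristic functions. arXiv:2305.07581.

Mosaferi, S., Safikhani, A. and Bai, P. (2025). Optimal change point detection and inference in the spectral density of general time series models. arXiv:2503.23211.

Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20, 971--1001.

Preuss, P., Puchstein, R. and Dette, H. (2015). Detection of multiple structural breaks in multivariate time series. \emph{J. Amer. Statist. Assoc.} 110, 654--668.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\endgroup

\end{document}
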